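# Random features learn the variance profile: exact risks for non-identically distributed data at every polynomial scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** For isotropic data in dimension $p$, ridge regression with $n$ samples and $m$ random features fits the best polynomial of degree $L$ when $p^L\ll\min(n,m)\ll p^{L+1}$. We determine what replaces this rule when each sample has its own unobserved covariance matrix. For Gaussian data with a finite-rank variance profile of constant trace, and for generic nonlinear targets, the estimator fits the best polynomial of total degree $L$ in the input *and in its covariance matrix*. It can therefore learn functions that are orthogonal to every polynomial of degree less than $2L$ in the input. We obtain deterministic equivalents of the training and test risks at all polynomial scales, including the transitions $\min(n,m)\asymp p^\ell$ and the region $n\asymp m$. The covariances need not commute, and the target may change from one sample to the next. For non-Gaussian entries and targets that depend on the profile, we locate the end of Gaussian universality at the scale $p^{j-1}$, where $j$ is the order of the first nonzero odd moment.

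## 1 Introduction

Consider independent observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$. The random features (RF) model [1] predicts the response at $x$ by $\theta^\top h(Wx/\sqrt p)$, where $W\in\mathbb R^{m\times p}$ is random and the activation $h$ acts entrywise. Let $X$ have rows $x_i^\top$, and put
$$Y=(y_i),\qquad H=h(WX^\top/\sqrt p),\qquad N=\max(n,m),\qquad M=\min(n,m).$$
We study the ridge estimator
$$\hat\theta=\arg\min_\theta\ |Y-H^\top\theta|^2+\lambda N|\theta|^2,\qquad \hat f(x)=\hat\theta^\top h(Wx/\sqrt p),$$
and its risks
$$E_{train}=\frac1n\sum_i\mathbb E\big(y_i-\hat f(x_i)\big)^2,\qquad E_{test}=\frac1n\sum_i\mathbb E\big(\tilde y_i-\hat f(\tilde x_i)\big)^2,$$
where $(\tilde x_i,\tilde y_i)$ is an independent copy of $(x_i,y_i)$.

For iid data on the sphere these risks are well understood. The model gains one polynomial degree each time $M$ passes a power of $p$ [2, 3], and the transitions of this staircase are known exactly [4, 5].

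Dabo and Bigot [6] asked how a variance profile changes generalization. In their model $x_i=\Sigma_i^{1/2}x_i'$, and the matrix $\Sigma_i$ depends on the sample, for instance through its class. They treat $n\asymp m\asymp p$, diagonal $\Sigma_i$, odd polynomial activations and one linear target shared by all samples. They leave nonlinear targets open. With a shared linear target there is no need to recognize which distribution a sample comes from. The present paper asks whether the RF model can do this, and how many samples and features it takes.

### 1.1 Main contributions and related works

#### 1.1.1 The variance profile as a hidden covariate

Suppose that $\Sigma_i=\Sigma(t_i)$ depends linearly on a parameter $t_i\in\mathbb R^q$, which the estimator never sees. Let $y_i=f_i(x_i)+\varepsilon_i$, with noise variance $\sigma^2$. Under the assumptions of Corollary 3.3, for $p^L\ll M\ll p^{L+1}$,
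$$E_{test}=\mathfrak c\,(\sigma^2+\Delta_L^2)+o(1),\qquad \Delta_L^2=\min_{\deg P\le L}\frac1n\sum_i\mathbb E\big(f_i(x_i)-P(x_i,t_i)\big)^2.\tag{1.1}$$
Here $\mathfrak c\ge1$ is an explicit double descent factor, and the degree is the total degree in $(x,t)$.

The hidden parameter thus costs one degree, although it is estimated by quadratic functions of $x$. To see why, note that $\mathbb E\langle x_i,x_j\rangle^2=\operatorname{Tr}\Sigma_i\Sigma_j$. The term $(\langle x_i,x_j\rangle/p)^{2r}$ of the kernel therefore contains a multiple of $p^{-r}(\operatorname{Tr}\Sigma_i\Sigma_j/p)^r$. This is a kernel of finite rank whose eigenvalues have the order $p^{-r}$ of ordinary polynomials of degree $r$. The main difficulty is to prove that nothing else is learned, with exact constants at the transitions.

#### 1.1.2 Lozenge and square equivalents

Borrowing the terminology of [6], we derive two sets of equivalents, both deterministic here. The *lozenge* equivalents (Theorem 3.1) allow general covariances and targets, but involve operators on an infinite-dimensional space. The *square* equivalents (Theorem 3.2) are our main result. They replace these operators by explicit polynomial features in $(x,t)$, and they cover every scale $M\asymp p^\ell$.

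#### 1.1.3 Non-Gaussian entries

The experiments of [6] indicate that the law of the entries of $x_i'$ does not matter in the proportional regime. Theorem 3.4 shows where this stops. In the example of Section 5, a polynomial of degree $r$ in $t$ requires $M\gg p^r$ if the entries are Gaussian. If they are skewed, $M\gg p^2$ suffices for every continuous function of $t$.

#### 1.1.4 Related works

The closest result at polynomial scales is that of Hu, Lu and Misiakiewicz [5], for iid spherical data and targets with randomized high-degree coefficients. Kernel regression with a single anisotropic covariance is studied in [7, 8]. Dimension-free equivalents for iid features are obtained in [9, 10, 11] under concentration assumptions on the features. Heterogeneous covariances are treated for linear models in [12, 13, 14, 15].

For mixtures in the proportional regime, the kernel term $\operatorname{Tr}\Sigma_i\Sigma_j/p^2$ was identified by Couillet and Benaych-Georges [16] and by Liao and Couillet [17]. It is the first hidden feature of our hierarchy. A third-moment term built from the cubed profile appears in the traffic decomposition of Dabo and Male [18]. To our knowledge, the rule (1.1), its transitions and the universality threshold are new.

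Our use of Gaussian concentration with leave-one-out identities follows [19]. The interpretation of finite width as an additional ridge is due to [20]. Lemma 4.2(ii) is an algebraic version of the principle that small contractions give asymptotic independence [21]. All three steps are proved below in the form needed.

### 1.2 Organization of the paper

Section 2 states the assumptions and introduces a fixed-point system. Section 3 contains the results and Section 4 their proofs. Section 5 works out an example. Three auxiliary lemmas are proved in the Appendix.

## 2 Notation and preliminaries

Limits are taken as $p\to\infty$, and $c,C$ are positive constants independent of $p$. We write $\operatorname{av}$ for $\frac1n\sum_{i=1}^n$, and set $\mu=m/N$ and $\nu=n/N$. Operations on vectors of $\mathbb R^n$ are entrywise. The variable $\xi$ is standard Gaussian, $He_k$ is the monic Hermite polynomial, and $\|\cdot\|_1$ is the trace norm.

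Let $\mathrm{Sym}^k$ be the space of symmetric $k$-tensors over $\mathbb R^p$, with the Frobenius norm. The contraction of two indices of $\theta\in\mathrm{Sym}^k$ with a matrix $A$ is written $\theta\lrcorner A$. For $x\sim\mathcal N(0,\Sigma)$, the Wick tensors are defined by
$$\sum_k\langle a^{\otimes k},{:}x^{\otimes k}{:}\rangle/k!=\exp\big(\langle a,x\rangle-a^\top\Sigma a/2\big).$$
Different orders are uncorrelated, and $\mathbb E\langle\theta,{:}x^{\otimes k}{:}\rangle^2=k!\langle\theta,\Sigma^{\otimes k}\theta\rangle$.

**Assumption 2.1.** We have $cp\le n,m\le p^C$, and $\lambda>0$ is fixed. The entries of $W$ are iid standard Gaussian and independent of the data. The function $h$ is locally Lipschitz with $|h'(a)|\le C(1+|a|)^C$.

**Assumption 2.2.** We have $x_i=\Sigma_i^{1/2}x_i'$ with $\|\Sigma_i\|\le C$. The entries of the $x_i'$ are iid copies of a centered variable $x'$ of variance one, which is a fixed Lipschitz function of $\xi$. The responses are $y_i=f_i(x_i)+\varepsilon_i$, with independent centered noises of variance $\sigma^2$, and $\mathbb Ey_i^4\le C$. Finally, put $s_i^2=\operatorname{Tr}\Sigma_i/p$. For every $\epsilon>0$ and large $p$, each $s_i$ is within $\epsilon$ of at least $c_\epsilon n$ of the $s_j$.

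**Assumption 2.3** (finite-rank profile)**.** We have $\Sigma_i=\Sigma(t_i)$, where $\Sigma(t)=\sum_{a=1}^qt_aA_a$ and $q$ is fixed. The $A_a$ are symmetric, $\|A_a\|\le C$ and $\operatorname{Tr}(A_aA_b)/p\to\mathbf 1_{a=b}$. The $t_i$ lie in a fixed compact set $T$, and their empirical measure converges to a measure $\pi$ with support $T$. On $T$ we have $\Sigma(t)\ge cI$ and $\operatorname{Tr}\Sigma(t)=ps^2$, with $s>0$ fixed.

The trace condition is the row-stochasticity assumption of [6]. The orthonormality of the $A_a$ is a choice of basis. In particular, Assumption 2.3 covers mixtures of $q$ classes with positive limiting proportions and well-conditioned covariances of trace $ps^2$, provided their normalized Gram matrix has an invertible limit.

For Gaussian data, expand $f_i(x_i)=\sum_k\langle\beta_{i,k},{:}x_i^{\otimes k}{:}\rangle/\sqrt{k!}$.

**Definition.** A family $(\theta_i)$ in $\mathrm{Sym}^k$ with $\operatorname{av}\|\theta_i\|^2=O(1)$ is *generic* if $\operatorname{av}\|\theta_i\lrcorner A\|^2=o(p)$ for every fixed product $A$ of the matrices $A_a$, including $A=I$. There is no condition for $k\le1$. A single tensor is viewed as a constant family. The target is generic if $(\beta_{i,k})_i$ is generic for each $k$.

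The bound $O(p)$ always holds. If each $f_i$ depends on at most $d=o(p)$ linear forms, which may vary with $i$, then $\|\beta_{i,k}\lrcorner A\|^2\le Cd\|\beta_{i,k}\|^2$. So all linear and multi-index targets are generic, with any dependence on $t_i$. Random-effect tensors with second moment at most $Cp^{-k}I$ satisfy $\mathbb E\|\beta\lrcorner A\|^2=O(1/p)$. The condition excludes targets such as $(x_i^\top A_ax_i-\operatorname{Tr}A_a\Sigma_i)/\sqrt p$, the rescaled error made in estimating $t_i$ from $x_i$.

**The feature map.** Let $\mathcal H=L^2(\mathcal N(0,I_p))$, and let $\varphi(x)\in\mathcal H$ be the function $w\mapsto h(\langle w,x\rangle/\sqrt p)$. We identify $\mathcal H$ with $\bigoplus_k\mathrm{Sym}^k$ through $\theta\mapsto\langle\theta,{:}w^{\otimes k}{:}\rangle/\sqrt{k!}$. By Hermite expansion, the $k$-th component of $\varphi(x)$ is
$$\varphi_k(x)=g_k(|x|^2/p)\,\frac{x^{\otimes k}}{\sqrt{k!\,p^k}},\qquad g_k(v)=v^{-k/2}\,\mathbb E\big[h(\sqrt v\,\xi)He_k(\xi)\big].\tag{2.1}$$
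Each $g_k$ is smooth on $(0,\infty)$, is bounded by a polynomial in $v$ and $1/v$, and satisfies $g_k'=g_{k+2}/2$ by the heat equation. Under Assumption 2.3 we write
$$g_k=g_k(s^2),\qquad \tau_L=\sum_{k>L}g_k^2s^{2k}/k!.$$

**The fixed-point system.** A *surrogate* consists of a number $\tau\ge0$, positive semidefinite operators $B_i$ with $\tau+\operatorname{Tr}B_i\le C$, feature vectors $\Phi_i$ depending on $x_i$, and a nonnegative quadratic penalty $\operatorname{pen}$. For $u\in(0,\infty)^n$ put
$$R=\big(I+M\operatorname{av}B_i/u_i\big)^{-1},\qquad\delta_i(u)=\tau+\operatorname{Tr}B_iR,$$
$$J(u)=\min_\theta\Big\{\operatorname{av}\frac{\mathbb E(y_i-\langle\theta,\Phi_i\rangle)^2}{u_i}+\operatorname{pen}(\theta)\Big\}.$$
The minimum is attained in all cases below. We let $b_i=\mathbb E(y_i-\langle\theta,\Phi_i\rangle)^2$ at a minimizer. For a vector of ridge parameters $\Lambda\in[c,C]^n$, consider the equations
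$$u=\Lambda/\chi+\mu\,\delta(u),\qquad\chi+\nu\operatorname{av}\big(\delta_i(u)/u_i\big)=1.\tag{2.2}$$
At a solution define $F(\Lambda)=J(u)/\chi$, the inner product $[a,a']=\operatorname{av}(a_ia_i'/u_i^2)$, and
$$\mathcal C_{ij}=\frac{M\operatorname{Tr}(B_iRB_jR)}{n\,u_j^2},\qquad\mathcal R=(I-\mu\mathcal C)^{-1},\qquad\omega=\mathcal R(\delta-\mathcal Cu),$$
$$e=\mathcal Rb+\nu\,\frac{\chi J-[\mathcal Rb,\Lambda]}{\chi^2+\nu[\omega,\Lambda]}\ \omega.\tag{2.3}$$
The *risks of the surrogate* are, at $\Lambda=\lambda\mathbf 1$,
$$E^\bullet_{train}=\operatorname{av}\frac{\lambda^2e_i}{(\chi u_i)^2},\qquad E^\bullet_{test}=\operatorname{av}e_i.\tag{2.4}$$

**Lemma 2.1.**

(i) For each $\chi>0$, the first equation of (2.2) has a unique positive solution $u_\chi$, and $\operatorname{av}(\delta_i(u_\chi)/u_{\chi,i})$ is nondecreasing in $\chi$. The system has a unique solution, and it satisfies $\chi\in[c,1]$ and $u\in[c,C]^n$. On such bounded ranges, an approximate solution of the first equation, or of the system, is within $C$ times its error of the exact solution, in sup norm.

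(ii) We have $dF=-[e,d\Lambda]/\chi^2$ and $\operatorname{av}|e_i|\le CJ$. The differential $dF$ is $C$-Lipschitz in $\Lambda$ for the sup norm.

(iii) Suppose two surrogates satisfy $\|\delta(u)-\delta'(u)\|_\infty\to0$ and $J(u)-J'(u)\to0$ along every sequence $u\in[c,C]^n$. Then their risks differ by $o(1)$.

## 3 Main results

### 3.1 Lozenge asymptotic equivalents

The lozenge surrogate has $\tau=0$, $\Phi_i=\varphi(x_i)$, $B_i=S_i:=\mathbb E[\varphi(x_i)\varphi(x_i)^*]$ and $\operatorname{pen}(\theta)=\|\theta\|^2/M$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, $E_{train}-E^\lozenge_{train}\to0$ and $E_{test}-E^\lozenge_{test}\to0$.

### 3.2 Square asymptotic equivalents

Fix an integer $\ell\ge1$ such that
$$p^{\ell-1}\ll M\le Cp^\ell.\tag{3.1}$$
Every sequence allowed by Assumption 2.1 has a subsequence of this form. For $k\ge0$ and $\alpha\in\mathbb N^q$ with $k+|\alpha|\le\ell$, define
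$$\Phi_{k,\alpha}(x,t)=\frac{g_{k+2|\alpha|}}{\sqrt{2^{|\alpha|}\,\alpha!\,k!}}\ t^\alpha\ {:}x^{\otimes k}{:}\,,\tag{3.2}$$
where the Wick tensor refers to $\Sigma(t)$. The square surrogate has features $\Phi_i=(\Phi_{k,\alpha}(x_i,t_i))_{k,\alpha}$ and
$$\operatorname{pen}(\theta)=\frac{p^\ell}M\sum_{k+|\alpha|=\ell}\|\theta_{k,\alpha}\|^2,\qquad\tau=\tau_\ell,\qquad B_i=g_\ell^2\,p^{-\ell}\,\Sigma_i^{\otimes\ell}\ \text{ on }\mathrm{Sym}^\ell.$$
Features of total degree below $\ell$ are not penalized, those of degree $\ell$ are shrunk, and those of higher degree are absent.

**Theorem 3.2.** Suppose that Assumptions 2.1–2.3 and (3.1) hold, that the data are Gaussian, and that the target is generic. If $\ell\ge2$, suppose also that
$$g_j\ne0\ \Longrightarrow\ g_{j-2}\ne0\qquad(2\le j\le2\ell).\tag{3.3}$$
Then $E_{train}-E^\square_{train}\to0$ and $E_{test}-E^\square_{test}\to0$.

Condition (3.3) holds for ReLU, for $|x|$ and for all monomials. For $\ell=1$, the theorem treats general activations, non-diagonal covariances and nonlinear targets in the regime of [6]. In that case $\tau_1$ is the variance of the chaos term of Péché [22]. It equals $6s^6$ for $h(x)=x^3$, which differs from the coefficient $\theta_{chaos}^2$ printed in [6].

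**Corollary 3.3.** Suppose that Assumptions 2.1–2.3 hold, with Gaussian data and a generic target. Let $p^L\ll M\ll p^{L+1}$, and suppose $g_j\neq0$ for $j\le2L$. Let the positive scalars $u,\chi$ solve $u=\lambda/\chi+\mu\tau_L$ and $\chi+\nu\tau_L/u=1$. Then (1.1) holds with
$$\mathfrak c=1+\frac{\mu\nu\chi\tau_L^2}{\chi^2u^2+\nu\lambda\tau_L},\qquad\text{and}\qquad E_{train}=\frac{\lambda^2}{\chi^2u^2}\,E_{test}+o(1).$$

If $\tau_L>0$ and $n\ne m$, the factor $\mathfrak c$ tends to $N/(N-M)$ as $\lambda\to0$. This is the double descent peak. The condition on the $g_j$ holds for $h(x)=\max(x-a,0)$, for all but finitely many $a$.

### 3.3 The range of Gaussian universality

We now take diagonal covariances and general entries, as in [6]. Let $a_l=(A_1(l,l),\dots,A_q(l,l))$, so that the $l$-th coordinate of $x_i$ has variance $\langle t_i,a_l\rangle$. Let $j\in\{3,5,\dots,\infty\}$ be the order of the first nonzero odd moment of $x'$.

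**Theorem 3.4.** Suppose that Assumptions 2.1–2.3 hold with diagonal $A_a$, and that $f_i\equiv f(t_i)$ for a fixed continuous function $f$.

(a) Let $p^L\ll M\ll p^{L+1}$ with $L+1\le j-1$, and suppose $g_0,g_2,\dots,g_{2L}\ne0$. Then the formulas of Corollary 3.3 hold with $\Delta_L^2=\min_{\deg P\le L}\int(f-P)^2d\pi$.

(b) Let $j<\infty$, $M\gg p^{j-1}$, $g_j\ne0$ and $\sigma=0$. Suppose that the empirical measure of the $a_l$ converges to $\pi'$, and that the functions $t\mapsto\langle t,a\rangle^{j/2}$, $a\in\operatorname{supp}\pi'$, span a dense subspace of $L^2(\pi)$. Then $E_{test}\to0$.

## 4 Proof of the main results

We write $Z\simeq Z'$ if, for all $\epsilon,D>0$, we have $\mathbb P(|Z-Z'|>\epsilon)\le p^{-D}$ for large $p$, uniformly in the indices involved. Events of such small probability are called negligible. By Hölder's inequality and polynomial moment bounds, they contribute $O(p^{-D})$ to all expectations below.

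### 4.1 Derivation of the lozenge equivalents

We apply the following lemma three times.

**Lemma 4.1.** Let $(v_i,y_i)$ be at most $p^C$ independent pairs. Suppose that $v_i$ takes values in a separable Hilbert space and is a $p^{-1/3}$-Lipschitz function of a standard Gaussian vector, and that $\mathbb E\|v_i\|^2+\mathbb Ey_i^4\le C$. Let $\rho_i\ge c$. Suppose there are sets $I_i\not\ni i$ such that, uniformly in $i$,
$$\max_{j\in I_i}\|\mathbb Ev_j-\mathbb Ev_i\|\to0,\qquad\sum_{j\in I_i}\rho_j=o(|I_i|^2).\tag{4.1}$$
Let $G=(I+\sum_jv_jv_j^*/\rho_j)^{-1}$, and let $G_i$ be the same operator without the $i$-th term. Then there are deterministic $d_i\in[0,C]$ such that the following hold, with $\bar G=(I+\sum_j\mathbb E[v_jv_j^*]/(\rho_j+d_j))^{-1}$.

(a) For deterministic unit vectors $a$, $\langle a,G_iv_i\rangle\simeq0$ and $\langle a,Ga\rangle\simeq\langle a,\bar Ga\rangle$.

(b) $\langle v_i,G_iv_i\rangle\simeq d_i=\mathbb E\langle v_i,\bar Gv_i\rangle+o(1)$.

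(c) If $K$ is the Gram matrix of the $v_i$, then
$$\mathbb E\,y^\top(K+\operatorname{diag}\rho)^{-1}y=(1+o(1))\min_\theta\Big\{\sum_i\frac{\mathbb E(y_i-\langle\theta,v_i\rangle)^2}{\rho_i+d_i}+\|\theta\|^2\Big\}+o(1).$$

*Proof of Theorem 3.1.*

**Step 0: reductions.** Outside a negligible event,
$$\|X\|^2\le Cn,\qquad\|W\|^2\le Cm,\qquad|x_i|^2,\ |w_j|^2\le Cp,$$
and all training and test preactivations are at most $\log p$ in absolute value. Clip the argument of $h$ to $[-\log p,\log p]$. This changes the true risks, and $\varphi(x_i)$ in $L^2$, by $O(p^{-D})$. Since $M\le p^C$, the same is true of $\delta^\lozenge$ and $J^\lozenge$. By Lemma 2.1(iii), we may thus assume that $h$ is $(\log p)^C$-Lipschitz.

The function $w\mapsto\mathbb E\,h(\langle w,x_i\rangle/\sqrt p)$ is then $p^{-1/3}$-Lipschitz, because $\mathbb E|\langle a,x_i\rangle|\le C|a|$. Its Gaussian mean is $\mathbb Eh(s_i\xi)+o(1)$. Hence
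$$\mathbb E_{x_i}h(\langle w,x_i\rangle/\sqrt p)\simeq\mathbb Eh(s_i\xi),\tag{4.2}$$
and the difference also tends to $0$ in $\mathcal H$.

Fix $\Lambda\in[c,C]^n$, viewed as a diagonal matrix. Put
$$Q=(H^\top H/N+\Lambda)^{-1},\qquad K_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle,\qquad Q_\chi=(\mu\chi K+\Lambda)^{-1}.$$

**Step 1: averaging over the weights.** Condition on $(X,Y)$. Apply Lemma 4.1 to the $m$ iid vectors $\Lambda^{-1/2}h(Xw_j/\sqrt p)/\sqrt n$, with $\rho=1/\nu$. Condition (4.1) holds since $\rho/m=1/M$. Here $G=\Lambda^{1/2}Q\Lambda^{1/2}$, and the $d_j$ have a common value $d$. With $\hat\chi=1/(1+\nu d)\in[c,1]$, we have $\bar G=\Lambda^{1/2}Q_{\hat\chi}\Lambda^{1/2}$. Therefore
$$a^\top Qa\simeq a^\top Q_{\hat\chi}a,\qquad\hat\chi+\nu\hat\chi\operatorname{Tr}(KQ_{\hat\chi})/n\simeq1,\tag{4.3}$$
for every unit vector $a$ determined by $(X,Y)$.

**Step 2: averaging over the data.** Fix a deterministic $\chi\in[c,2]$. Apply the lemma to $v_i=\varphi(x_i)$ with $\rho_i=\Lambda_i/(\mu\chi)$. Take $I_i=\{j\ne i:|s_j-s_i|\le\epsilon\}$, where $\epsilon\to0$ so slowly that $c_\epsilon M\to\infty$. Then (4.1) follows from (4.2) and $\mu n=M$.

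Let $\hat u_i=\Lambda_i/\chi+\mu d_i$. Then $\bar G=R(\hat u)$, so (b) says that $\hat u$ solves the first equation of (2.2) up to $o(1)$. Thus $\hat u=u_\chi+o(1)$. With $\zeta_i=\langle v_i,G_iv_i\rangle$, the Schur complement formula gives
$$(Q_\chi)_{ii}=\frac1{\Lambda_i+\mu\chi\zeta_i},\qquad\operatorname{Tr}KQ_\chi=\sum_i\zeta_i(Q_\chi)_{ii}.$$
Using (b) and (c), we obtain
$$(Q_\chi)_{ii}\simeq\frac1{\chi u_{\chi,i}},\qquad\frac\chi n\operatorname{Tr}KQ_\chi\simeq\operatorname{av}\frac{\delta_i(u_\chi)}{u_{\chi,i}},\qquad\frac1n\mathbb E\,Y^\top Q_\chi Y=\frac{J(u_\chi)}\chi+o(1).\tag{4.4}$$

Now let $(u,\chi)$ solve (2.2). The function $\chi'\mapsto\chi'\operatorname{Tr}KQ_{\chi'}$ is nondecreasing. Comparing (4.3) with (4.4) at $\chi\pm\epsilon$, and using Lemma 2.1(i), gives $\hat\chi\simeq\chi$. Since $\|\partial_\chi Q_\chi\|\le C$, we conclude that
$$Q_{ii}\simeq\frac1{\chi u_i},\qquad\frac1n\mathbb E\,Y^\top QY=F(\Lambda)+o(1).\tag{4.5}$$

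**Step 3: the risks.** Take $\Lambda=\lambda\mathbf 1+\epsilon z$, with $z$ deterministic and bounded. Both $\mathbb EY^\top QY/n$ and $F$ have $C$-Lipschitz derivatives in $\epsilon$ near $0$. By (4.5), their derivatives at $0$ differ by $o(1)$:
$$\operatorname{av}z_i\,\mathbb E(QY)_i^2=\operatorname{av}\frac{z_ie_i}{(\chi u_i)^2}+o(1).\tag{4.6}$$
The vector of training residuals is $\lambda QY$, so $z_i=\lambda^2$ gives the training risk.

Let $\hat f_i$ be the estimator trained without sample $i$, with the same penalty. Then $y_i-\hat f_i(x_i)=(QY)_i/Q_{ii}$, and this variable has the law of $\tilde y_i-\hat f_i(\tilde x_i)$. Taking $z_i=(\chi u_i)^2$ gives
$$\operatorname{av}\mathbb E\big(\tilde y_i-\hat f_i(\tilde x_i)\big)^2=\operatorname{av}e_i+o(1).$$
Finally, condition on $W$ and apply the lemma to $v_i=h(Wx_i/\sqrt p)/\sqrt N$ with $\rho_i=\lambda$. Again (4.1) follows from (4.2). If $\tilde v_i$ is the corresponding test vector, identity (A.2) below gives
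$$\hat f(\tilde x_i)-\hat f_i(\tilde x_i)=(QY)_i\,\langle\tilde v_i,G_iv_i\rangle.$$
The last factor is $\simeq0$ by (a), and $|QY|\le|Y|/\lambda$. So we may replace $\hat f_i$ by $\hat f$. ∎

### 4.2 Derivation of the square equivalents

We work under the assumptions of Theorem 3.2 and fix a sequence $u\in[c,C]^n$. By Theorem 3.1 and Lemma 2.1(iii), it suffices to prove Propositions 4.3 and 4.4 below.

Represent $\theta\in\mathrm{Sym}^k$ also by the polynomial $P_\theta(\mathsf x)=\langle\theta,\mathsf x^{\otimes k}\rangle/\sqrt{k!}$. In this classical Fischer–Bargmann representation, multiplication by $\mathsf x_l$ is adjoint to $\partial_l$. Multiplication by $w_l$ on $\mathcal H$ becomes $\mathsf x_l+\partial_l$. By (2.1), for $P$ homogeneous of degree $k$,
$$\langle P,\varphi(x)\rangle=g_k(|x|^2/p)\,P(x/\sqrt p).\tag{4.7}$$
Define
$$D_a=\frac{\partial^\top A_a\partial}{\sqrt{2p}},\qquad D_a^*=\frac{\mathsf x^\top A_a\mathsf x}{\sqrt{2p}},\qquad\eta_a(w)=\frac{w^\top A_aw-\operatorname{Tr}A_a}{\sqrt{2p}}.$$
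Note that $\|D_aP_\theta\|^2=k(k-1)\|\theta\lrcorner A_a\|^2/(2p)$.

**Lemma 4.2.** Let $A_1,\dots,A_q$ be bounded symmetric matrices with $\operatorname{Tr}(A_aA_b)/p\to\mathbf 1_{a=b}$. In any fixed degree, the following hold.

(i) Let $\Pi$ be the orthogonal projection onto $\{\theta:\theta\lrcorner A_a=0\text{ for all }a\}$. For large $p$, $\|\theta-\Pi\theta\|^2\le Cp^{-1}\sum_a\|\theta\lrcorner A_a\|^2$.

(ii) If $P,P'$ are bounded and $D_aP,D_aP'\to0$ for all $a$, then
$$He_\alpha(\eta)\,P=D^{*\alpha}P+o(1),\qquad\langle D^{*\alpha}P,D^{*\alpha'}P'\rangle=\alpha!\,\mathbf 1_{\alpha=\alpha'}\langle P,P'\rangle+o(1).$$

We shall also use (i) for the family consisting of the single matrix $I$.

**Proposition 4.3.** $\|\delta^\lozenge(u)-\delta^\square(u)\|_\infty\to0$.

*Proof.* The Wick expansion gives $\mathbb E\|x_i^{\otimes k}-{:}x_i^{\otimes k}{:}\|^2=O(p^{k-1})$. Hence $\varphi_k(x_i)=g_k\,{:}x_i^{\otimes k}{:}/\sqrt{k!p^k}+o(1)$ in $L^2$. These leading terms are uncorrelated for different $k$. Their second moments are $B_k(t_i)$, where
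$$B_k(t)=g_k^2p^{-k}\Sigma(t)^{\otimes k}\ \text{ on }\mathrm{Sym}^k,\qquad\operatorname{Tr}B_k(t)\to g_k^2s^{2k}/k!.$$
Also $\mathbb E\|\varphi(x_i)\|^2\to\mathbb Eh(s\xi)^2=\sum_kg_k^2s^{2k}/k!$. So, given $\epsilon>0$, we can fix $k_0>\ell$ with $\tau_{k_0}\le\epsilon$ such that, for large $p$ and all $i$,
$$\Big\|S_i-\sum_{k\le k_0}B_k(t_i)\Big\|_1\le\epsilon.\tag{4.8}$$
Let $R$ be the resolvent of the lozenge surrogate. Let $R^0$ be obtained from it by replacing $S_i$ with the sum in (4.8). Then $\|R-R^0\|_1\le CM\epsilon$.

*Orders $k\ge\ell$.* For large $p$, the operator $\sum_{\ell\le k\le k_0}B_k(t_i)$ has norm at most $Cp^{-\ell}$, with $C$ independent of $k_0$. Its traces against $R$ and $R^0$ therefore differ by at most $C\epsilon$. The operator $R^0$ is block diagonal. Its block of order $\ell$ is the resolvent of the square surrogate, and its higher blocks are $I+O(1/p)$. These orders thus contribute $\delta_i^\square+O(\epsilon)+o(1)$ to $\operatorname{Tr}S_iR$.

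*Orders $k<\ell$.* Let $\gamma(t)=\sum_{k<\ell}\operatorname{Tr}B_k(t)R\ge0$, and let $\mathsf P$ be the projection onto $\bigoplus_{k<\ell}\mathrm{Sym}^k$. By the definition of $R$,
$$\operatorname{av}\operatorname{Tr}(\mathsf PS_iR)/u_i=\operatorname{Tr}\mathsf P(I-R)/M\le Cp^{\ell-1}/M\to0.$$
Since (4.8) holds for every $\epsilon$, this gives $\operatorname{av}\gamma(t_i)\to0$. The functions $\gamma$ are uniformly Lipschitz and $\pi$ has support $T$, so $\sup_T\gamma\to0$. Letting $\epsilon\to0$ concludes the proof. ∎

**Proposition 4.4.** $J^\lozenge(u)-J^\square(u)\to0$.

*Proof.*

**Step 1: the square problem has a generic minimizer.** Generic families form a vector space. This space is closed under approximation in the seminorm $\limsup_p(\operatorname{av}\|\theta_i\|^2)^{1/2}$, because $\|\theta\lrcorner A\|\le C\sqrt p\,\|\theta\|$. It is stable under averaging with bounded weights. It is also stable under $\Sigma_i^{\otimes k}$, because
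$$(\Sigma_i^{\otimes k}\theta)\lrcorner A=\Sigma_i^{\otimes(k-2)}(\theta\lrcorner\Sigma_iA\Sigma_i).$$

The problem defining $J^\square$ splits over $k$. Fix $k$, and let $\mathbf f(t)$ be the vector of a fixed basis of the span of the functions $g_{k+2|\alpha|}t^\alpha$, $|\alpha|\le\ell-k$, on $T$. Let $\vartheta$ collect the tensor coefficients of the fit in this basis. The least penalty among all $\theta$ representing $\vartheta$ is $\kappa\langle\vartheta,\mathcal E\vartheta\rangle$, where $\kappa=p^\ell/M$ and $\mathcal E\ge0$ is a fixed matrix acting on the basis index. It is attained at a fixed linear image of $\vartheta$. The normal equations read
$$(\mathcal A+\kappa\mathcal E)\vartheta=\operatorname{av}\frac{\mathbf f(t_i)\otimes\Sigma_i^{\otimes k}\beta_{i,k}}{u_i},\qquad\mathcal A=\operatorname{av}\frac{\mathbf f(t_i)\mathbf f(t_i)^\top\otimes\Sigma_i^{\otimes k}}{u_i}.$$
The right side is generic, and $c\le\mathcal A\le C$ by Assumption 2.3. Put $Z=(I+\kappa\mathcal E)^{-1/2}$. Both $Z$ and $Z(\mathcal A+\kappa\mathcal E)Z$ preserve genericity, and the latter has spectrum in $[c,C]$. Its inverse is a uniform limit of polynomials in it, so it preserves genericity too. Hence there is a minimizer whose components $\theta_{k,\alpha}$ are bounded and generic.

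**Step 2: upper bound.** Let $P_{k,\alpha}$ be the polynomial of $\Pi\theta_{k,\alpha}$. By Lemma 4.2(i), $\Pi\theta_{k,\alpha}=\theta_{k,\alpha}+o(1)$. All contractions of $\Pi\theta_{k,\alpha}$ with $\Sigma_i$ vanish, so
$$P_{k,\alpha}(x_i)=\langle\Pi\theta_{k,\alpha},{:}x_i^{\otimes k}{:}\rangle/\sqrt{k!}.$$
Consider the element of $\mathcal H$ given by
$$P=\sum_{k+|\alpha|\le\ell}p^{(k+|\alpha|)/2}\,D^{*\alpha}P_{k,\alpha}/\sqrt{\alpha!}.$$
With $\hat t_a=x^\top A_ax/p$, formula (4.7) gives
$$\langle P,\varphi(x)\rangle=\sum_{k,\alpha}g_{k+2|\alpha|}(|x|^2/p)\,\frac{\hat t^\alpha}{\sqrt{2^{|\alpha|}\alpha!}}\,P_{k,\alpha}(x).\tag{4.9}$$
At $x=x_i$, we have $\hat t-t_i\to0$ and $g_j(|x|^2/p)\to g_j$ in every $L^r$, uniformly in $i$. By Gaussian hypercontractivity, (4.9) differs from the square fit by $o(1)$ in $L^2$.

The terms of $P$ with $k+|\alpha|<\ell$ have squared norm $O(p^{\ell-1})=o(M)$. By Lemma 4.2(ii), the sum of the other terms has squared norm at most $(1+o(1))\,p^\ell\sum_{k+|\alpha|=\ell}\|\theta_{k,\alpha}\|^2$. Hence $J^\lozenge\le J^\square+o(1)$.

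**Step 3: duality.** For any square integrable variables $\psi_i$, completing two squares gives
$$J^\lozenge\ge2\operatorname{av}\mathbb E\psi_iy_i-\operatorname{av}u_i\mathbb E\psi_i^2-M\|\mathcal T\psi\|^2,\qquad\mathcal T\psi=\operatorname{av}\mathbb E[\psi_i\varphi(x_i)].\tag{4.10}$$
Let $\psi_i=(y_i-\langle\theta,\Phi_i\rangle)/u_i$ be the weighted residual of the square problem. Put
$$c_{i,k}=\frac{\mathbb E[\psi_i\,{:}x_i^{\otimes k}{:}]}{\sqrt{k!}},\qquad U_{k,\alpha}=\frac{g_{k+2|\alpha|}}{\sqrt{2^{|\alpha|}\alpha!}}\operatorname{av}t_i^\alpha c_{i,k}.$$
These tensors are generic by Step 1. The normal equations say that
$$U_{k,\alpha}=0\quad(k+|\alpha|<\ell),\qquad U_{k,\alpha}=(p^\ell/M)\,\theta_{k,\alpha}\quad(k+|\alpha|=\ell).\tag{4.11}$$
Consequently
$$J^\square=2\operatorname{av}\mathbb E\psi_iy_i-\operatorname{av}u_i\mathbb E\psi_i^2-\frac M{p^\ell}\sum_{k+|\alpha|=\ell}\|U_{k,\alpha}\|^2.$$
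Since $M\le Cp^\ell$, it remains to construct $\psi'$ such that
$$\operatorname{av}\mathbb E(\psi_i'-\psi_i)^2\to0,\qquad p^\ell\|\mathcal T\psi'\|^2=\sum_{k+|\alpha|=\ell}\|U_{k,\alpha}\|^2+o(1).\tag{4.12}$$
The residual $\psi$ itself need not work, because the factor $p^\ell$ magnifies its small correlations with features of lower degree. Two corrections remove them.

**Step 4: the corrected residual.** Let $\Pi_0$ be the projection of Lemma 4.2(i) for the matrix $I$. For $k\le\ell-2$, put $r=\ell-k$ and, if $g_{k+2r}\ne0$, define
$$\Omega_k(t)=\sum_{0\le j\le r/2}\frac{g_{k+2r}}{g_{k+2r-4j}}\,\frac1{j!}\Big(-\frac{|t|^2}{4p}\Big)^j=1+O(1/p).$$
The denominators are nonzero by (3.3). In all other cases let $\Omega_k=1$. Define $\psi'$ by replacing $c_{i,k}$ with $\Omega_k(t_i)\Pi_0c_{i,k}$ for $k\le2\ell$, leaving the higher orders and the noise unchanged. The first condition of (4.12) follows from genericity and $\Sigma_i\ge cI$.

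The noise does not contribute to $\mathcal T\psi'$. For the orders $k>2\ell$, project $\varphi(x_i)$, as a function of $x_i$, onto these orders. By Hermite expansion, the second moment of this projection is an integral operator on $\mathcal H$ with kernel bounded by
$$\big|\cos(\Sigma_i^{1/2}w,\Sigma_i^{1/2}w')\big|^{2\ell+1}\,\|\varphi(\Sigma_i^{1/2}w)\|\,\|\varphi(\Sigma_i^{1/2}w')\|.$$
The cosine is $O(p^{-1/2})$ in every $L^r$, so the Hilbert–Schmidt norm of this operator is $O(p^{-\ell-1/2})$. These orders therefore contribute $o(p^{-\ell/2})$ to $\mathcal T\psi'$.

For $k\le2\ell$, use (2.1) with the roles of $x$ and $w$ exchanged. The contribution of order $k$ to $(\mathcal T\psi')(w)$ is exactly
$$\frac1{\sqrt{k!\,p^k}}\operatorname{av}\ \Omega_k(t_i)\ g_k\Big(s^2+\sqrt{2/p}\,\langle t_i,\eta(w)\rangle\Big)\ \langle\Pi_0c_{i,k},w^{\otimes k}\rangle.\tag{4.13}$$
Since $\Pi_0c_{i,k}$ is traceless, we may replace $w^{\otimes k}$ by ${:}w^{\otimes k}{:}$. The last factor is then $O(\|c_{i,k}\|)$ in $L^4$. The argument of $g_k$ is $w^\top\Sigma_iw/p$, which has bounded positive and negative moments. So (4.13) is $O(p^{-k/2})$, which settles the orders $\ell<k\le2\ell$.

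For $k\le\ell$ and $r=\ell-k$, Taylor's formula and $g_k'=g_{k+2}/2$ give
$$g_k\big(s^2+\sqrt{2/p}\,\langle t,\eta\rangle\big)=\sum_{r'\le r}\frac{g_{k+2r'}\,\langle t,\eta\rangle^{r'}}{(2p)^{r'/2}\,r'!}+O_{L^4}(p^{-(r+1)/2}).$$
Multiply by $\Omega_k(t)$. The term indexed by $(j,r')$ has degree $2j+r'$ in $t$ and size $p^{-(2j+r')/2}$.

The terms with $2j+r'<r$ vanish when averaged against $\Pi_0c_{i,k}$. If $\Omega_k=1$, this is exactly (4.11). Otherwise all $g_{k+2r'}$ with $r'\le r$ are nonzero by (3.3), and (4.11) shows that $(c_{i,k})$ annihilates every polynomial of degree less than $r$.

The terms with $2j+r'=r$ add up to
$$\frac{g_{k+2r}}{(2p)^{r/2}}\sum_{j}\frac{(-|t|^2/2)^j\,\langle t,\eta\rangle^{r-2j}}{j!\,(r-2j)!}=\frac{g_{k+2r}}{(2p)^{r/2}}\sum_{|\alpha|=r}\frac{t^\alpha He_\alpha(\eta)}{\alpha!},$$
by the generating function $e^{\langle t,\eta\rangle-|t|^2/2}$. This identity is the reason for the choice of $\Omega_k$. We have shown that
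$$p^{\ell/2}\,\mathcal T\psi'=\sum_{k+|\alpha|=\ell}\frac{He_\alpha(\eta)}{\sqrt{\alpha!}}\cdot\frac{\langle\Pi_0U_{k,\alpha},{:}w^{\otimes k}{:}\rangle}{\sqrt{k!}}+o(1)\quad\text{in }\mathcal H.$$
The tensors $\Pi_0U_{k,\alpha}=U_{k,\alpha}+o(1)$ are generic. Lemma 4.2(ii) now gives (4.12). This proves the proposition, and with it Theorem 3.2. ∎

*Proof of Corollary 3.3.* Apply Theorem 3.2 with $\ell=L+1$, for which (3.3) holds. Since $M/p^\ell\to0$, we have $\delta^\square\to\tau_L$ uniformly, and the penalized coefficients tend to $0$. The remaining features span the polynomials of total degree at most $L$ in $(x,t)$. Indeed, passing between $x^{\otimes k}$ and ${:}x^{\otimes k}{:}$ replaces pairs of factors $x$ by $\Sigma(t)$, which lowers the total degree.

By Lemma 2.1(iii), we may use the surrogate with these polynomials, no penalty, $\tau=\tau_L$ and $B_i=0$. For it, $u$ is constant, $\mathcal C=0$, $\omega=\tau_L\mathbf 1$ and $\operatorname{av}b_i=uJ=\sigma^2+\Delta_L^2$. Insert these values in (2.3) and use $\chi u-\lambda=\mu\chi\tau_L$. ∎

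### 4.3 Proof of Theorem 3.4

We discard the negligible event $||x_i|^2/p-s^2|>s^2/2$ whenever we expand $g_k(|x_i|^2/p)$.

**Part (a).** Proposition 4.3 remains true with $\ell=L+1$. In its proof, replace ${:}x^{\otimes k}{:}$ by the tensor obtained from $x^{\otimes k}$ by setting entries with a repeated index to zero. The mean squared error is again $O(p^{k-1})$, and different orders are uncorrelated. The second moment differs from $k!\,\Sigma_i^{\otimes k}$ by a bounded operator of rank $O(p^{k-1})$. So (4.8) holds, and $\delta^\lozenge\to\tau_L$ uniformly.

As in the proof of Corollary 3.3, it is now enough to show that
$$J^\lozenge(u)=\min_{\deg P\le L}\operatorname{av}\mathbb E(y_i-P(t_i))^2/u_i+o(1).$$
The upper bound follows from (4.9) with $k=0$, since $\hat t$ still concentrates around $t_i$. For the lower bound, use the weighted residual of this minimization in (4.10). Its means $\bar\psi_i$ are bounded and annihilate all polynomials of degree at most $L$ in $t_i$. It suffices to prove that
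$$\|\operatorname{av}\bar\psi_i\,\mathbb E\varphi(x_i)\|=O(p^{-(L+1)/2}).\tag{4.14}$$

The components of $\mathbb E\varphi(x_i)$ of order $k\ge2L+2$ have total squared norm at most
$$\mathbb E\,|\cos(x_i,\tilde x_i)|^{2L+2}\,\|\varphi(x_i)\|\,\|\varphi(\tilde x_i)\|=O(p^{-L-1}).$$
For smaller $k$, expand $g_k$ to order $L$ around $s^2$, with remainder $O(p^{-(L+1)/2})$. This leaves finitely many tensors of the form
$$U=\operatorname{av}\bar\psi_i\,\mathbb E\big[(|x_i|^2/p)^a(x_i/\sqrt p)^{\otimes k}\big].$$
Projection onto the $k$-th component of $\mathcal H$ shows that $\|U\|\le\|\langle U,w^{\otimes k}\rangle\|_{\mathcal H}$.

Expand $\mathbb E[(|x_i|^2/p)^a(\langle w,x_i\rangle/\sqrt p)^k]$ as a sum of products of joint cumulants. The coordinates of $x_i$ are independent. So the cumulant of $a'$ copies of the first variable and $k'$ copies of the second is
$$\kappa_{a',k'}\ p^{-d/2}\sum_l\langle t_i,a_l\rangle^{d/2}w_l^{k'},\qquad d=2a'+k',$$
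where $\kappa_{a',k'}$ is the corresponding joint cumulant of $x'^2$ and $x'$. There are three cases, with sizes measured in any $L^r$ norm in $w$.

- If $d$ is odd and $d<j$, the cumulant vanishes. If $d\ge j$ is odd, then $k'$ is odd and the sum is centered, so the cumulant is $O(p^{-(d-1)/2})=O(p^{-(L+1)/2})$.
- If $d=2$, it equals $s^2$ plus a linear function of $t_i$ of size $O(p^{-1/2})$.
- If $d\ge4$ is even, it is a polynomial of degree $d/2$ in $t_i$, of size $O(p^{1-d/2})=O(p^{-d/4})$.

Each degree in $t_i$ thus comes with a factor $p^{-1/2}$. Every term of the expansion is either a polynomial of degree at most $L$ in $t_i$, which $\bar\psi$ annihilates, or is $O(p^{-(L+1)/2})$. This proves (4.14).

**Part (b).** For a fixed continuous function $\phi$, let $P(\mathsf x)=p^{j/2-1}\sum_l\phi(a_l)\mathsf x_l^j$. Then $\|P\|^2=O(p^{j-1})=o(M)$. By (4.7) and the law of large numbers,
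$$\langle P,\varphi(x_i)\rangle=g_j\,\mathbb E[x'^j]\int\phi(a)\,\langle t_i,a\rangle^{j/2}\,d\pi'(a)+o(1)$$
in $L^2$, uniformly in $i$. By hypothesis, the functions of $t$ on the right are dense in $L^2(\pi)$. Hence $J^\lozenge\to0$. Lemma 2.1(ii) and Theorem 3.1 give $E_{test}\to0$. ∎

## 5 An explicit example

Let $\Sigma(t)=I+tA$, where $A$ is diagonal with entries equally spaced from $-\sqrt3$ to $\sqrt3$. Let $\pi$ be uniform on $[-1/2,1/2]$. Assumption 2.3 holds with the basis $(I,A)$. Take $y_i=f_r(t_i)$, where $f_r$ is the orthonormal polynomial of degree $r$ for $\pi$, with leading coefficient $c_r$.

If $P$ is a polynomial in $x$ of degree less than $2r$ and the data are Gaussian, then $\mathbb E[P(x)\mid t]$ has degree less than $r$. Under the mixture law, the target is therefore orthogonal to every such $P$. The isotropic staircase would suggest that at least $p^{2r}$ samples are needed.

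Now take $h(x)=|x|$, $r$ odd, $m\gg n$ and $n\asymp p^r$. Then $g_r=0$, so $B_i=0$ and $u\to\lambda+\tau_r$. Polynomials in $t$ of degree below $r$ are unpenalized, and the only useful penalized feature is $g_{2r}t^r/\sqrt{2^rr!}$. Theorem 3.2 gives
$$E_{test}=\Big(1+\frac{g_{2r}^2}{2^r\,r!\,c_r^2\,(\lambda+\tau_r)}\cdot\frac n{p^r}\Big)^{-2}+o(1).$$
The risk falls from $1$ to $0$ on the scale $p^r$, the square root of the isotropic prediction.

For non-Gaussian entries, the density condition of Theorem 3.4(b) holds. Indeed, for odd $j$, all Taylor coefficients of $a\mapsto(1+ta)^{j/2}$ at $0$ are nonzero multiples of powers of $t$. Take an activation with all $g_k\ne0$, a degree $r\ge3$, and $p^2\ll M\ll p^3$. With symmetric entries, $E_{test}=\mathfrak c+o(1)$, which is no better than predicting zero. With skewed entries and the same variance profile, $E_{test}\to0$.

The results above keep $\lambda>0$ fixed and give no rates of convergence. Square equivalents for profiles of growing rank or non-constant trace, and the exact transition at $M\asymp p^{j-1}$ for non-Gaussian entries, are not covered.

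## Appendix

### A.1 Proof of Lemma 2.1

(i) The map $\delta$ is nondecreasing, takes values in $[0,C]^n$, and satisfies $\delta(au)\le a\delta(u)$ for scalars $a\ge1$. Monotone iteration starting from $\Lambda/\chi$ gives a solution $u_\chi$. Suppose that
$$u\le\Lambda/\chi+\mu\delta(u)+\epsilon,\qquad u'\ge\Lambda/\chi+\mu\delta(u')-\epsilon,\qquad a=\max_iu_i/u_i'>1.$$
At a maximizing index,
$$au_i'\le\Lambda_i/\chi+a(u_i'-\Lambda_i/\chi+\epsilon)+\epsilon,$$
so $(a-1)\Lambda_i/\chi\le(a+1)\epsilon$. This gives uniqueness and stability. It also shows that $u_\chi$ is locally Lipschitz and nonincreasing in $\chi$.

Next, $\operatorname{av}\delta_i/u_i=\tau\operatorname{av}(1/u_i)+\operatorname{Tr}(I-R)/M$ is nonincreasing in $u$, and it is at most $C\chi$ at $u_\chi$. Along $u_\chi$, the left side of the second equation is thus continuous, increases with slope at least one, and lies in $[\chi,C\chi]$. The remaining claims follow.

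(ii) The Jacobian of $\delta$ is $\mathcal C$. It has nonnegative entries and is self-adjoint for $[\cdot,\cdot]$. Moreover $(\mathcal Cu)_i=\operatorname{Tr}B_i(R-R^2)\le\delta_i$, so
$$\mu\mathcal Cu\le u-\Lambda/\chi\le(1-c)u.$$
Hence $\mathcal R$ has nonnegative entries and is bounded on $\ell^\infty$, and by symmetry on $\ell^1$. Also $0\le\omega\le C$. Differentiating (2.2) and $J$ gives
$$du=\mathcal R\Big(\frac{d\Lambda}\chi-\frac{\Lambda\,d\chi}{\chi^2}\Big),\qquad d\chi=\nu[\delta-\mathcal Cu,du],\qquad dJ=-[b,du].$$
The first two equations have a unique solution, with
$$\frac{d\chi}\chi=\frac{\nu[\omega,d\Lambda]}{\chi^2+\nu[\omega,\Lambda]}.$$
So the implicit function theorem applies, and substitution yields $dF=-[e,d\Lambda]/\chi^2$. Since $\operatorname{av}b_i\le CJ$, we get $\operatorname{av}|e_i|\le CJ$.

For the Lipschitz bound, note that $\|R^{1/2}(M\operatorname{av}a_iB_i)R^{1/2}\|\le\|au\|_\infty$ for every $a\in\mathbb R^n$. So the first two derivatives of $\delta$ are bounded in sup norm. Subtracting the normal equations for two weight vectors $u,u'$ shows that the two fits differ by at most $C\|u-u'\|_\infty$ in the norm $(\operatorname{av}\mathbb E|\cdot|^2)^{1/2}$. Thus $b$ is Lipschitz for the norm $\operatorname{av}|\cdot|$, and so is $e$.

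(iii) By (i), the two solutions of (2.2) differ by $o(1)$, and hence $F-F'\to0$ for all $\Lambda$. Functions with uniformly Lipschitz differentials that differ by $o(1)$ have directional derivatives that differ by $o(1)$. The risks (2.4) are minus the derivatives in the directions $\lambda^2\mathbf 1$ and $(\chi u)^2$. ∎

### A.2 Proof of Lemma 4.1

**Concentration.** We start from the identity
$$\|G^{1/2}a\|^2=\min_{\mathbf c}\ \Big\|a-\sum_jc_jv_j\Big\|^2+\sum_j\rho_jc_j^2.\tag{A.1}$$
The minimizer satisfies $|\mathbf c|\le C\|a\|$. By the Cauchy–Schwarz inequality, $\|G^{1/2}a\|$ is therefore a $Cp^{-1/3}\|a\|$-Lipschitz function of all the underlying Gaussian vectors. The same holds for $G_i$.

Thus $\|G_i^{1/2}v_i\|$ is $p^{-1/3}$-Lipschitz in the $i$-th Gaussian vector, and its expectation over that vector is $Cp^{-1/3}$-Lipschitz in the others. Put $\zeta_i=\langle v_i,G_iv_i\rangle$ and $d_i=(\mathbb E\zeta_i^{1/2})^2$. Gaussian concentration gives
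$$\zeta_i\simeq d_i,\qquad\langle a,Ga\rangle\simeq\mathbb E\langle a,Ga\rangle,\qquad\langle a,G_i(v_i-\mathbb Ev_i)\rangle\simeq0.$$

Let $\bar v$ be the average of the $v_j$ over $I_i$. Condition (4.1) forces $|I_i|\to\infty$, so $\mathbb E\|\bar v-\mathbb Ev_i\|\to0$. By concentration, $\|\bar v-\mathbb Ev_i\|\simeq0$. Choosing $c_j=\mathbf 1_{j\in I_i}/|I_i|$ in (A.1) for $G_i$ gives $\|G_i^{1/2}\mathbb Ev_i\|\simeq0$. Hence $\langle a,G_iv_i\rangle\simeq0$.

**Proof of (c).** Let $\hat c=(K+\operatorname{diag}\rho)^{-1}y$ and $\hat\theta=\sum_j\hat c_jv_j$. Let $\hat\theta_i$ be the same vector computed without the $i$-th pair. The normal equations give
$$\hat\theta=\hat\theta_i+\hat c_i\,G_iv_i,\qquad(\rho_i+\zeta_i)\,\hat c_i=y_i-\langle\hat\theta_i,v_i\rangle.\tag{A.2}$$
Write $V=y^\top\hat c=\sum_i\rho_i\hat c_i^2+\|\hat\theta\|^2$.

Let $\bar V$ be the minimum in (c), and $\theta_*$ its minimizer. Put $r_i=y_i-\langle\theta_*,v_i\rangle$ and $z_i=\mathbb E[r_iv_i]$. Then $\theta_*=\sum_iz_i/(\rho_i+d_i)$ and $V=\sum_ir_i\hat c_i+\langle\theta_*,\hat\theta\rangle$. By (A.2),
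$$(\rho_i+d_i)\,\hat c_i=r_i+\langle\theta_*-\hat\theta_i,v_i\rangle+(d_i-\zeta_i)\,\hat c_i.$$
Multiply by $r_i/(\rho_i+d_i)$ and take expectations, using that $\hat\theta_i$ is independent of $(v_i,y_i)$. Then substitute $\hat\theta_i=\hat\theta-\hat c_iG_iv_i$ and sum over $i$. The terms $\langle\theta_*,\mathbb E\hat\theta\rangle$ cancel, which leaves
$$\mathbb EV-\bar V=\sum_i\frac{\mathbb E\big[\hat c_i\,\big((d_i-\zeta_i)r_i+\langle z_i,G_iv_i\rangle\big)\big]}{\rho_i+d_i}.$$
We have $\|z_i\|^2\le C\,\mathbb Er_i^2$ and $\rho_i\ge c$. The concentration estimates and the Cauchy–Schwarz inequality bound the right side by $o(1)(\bar V\,\mathbb EV)^{1/2}+o(1)$. This proves (c).

**End of (a) and (b).** Apply (c) with $y_i=\langle a,v_i\rangle$ for a unit vector $a$. Then $V=1-\langle a,Ga\rangle$ and $\bar V=1-\langle a,\bar Ga\rangle$. So $\|\mathbb EG-\bar G\|\to0$, which completes (a). Finally,
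$$\langle a,(G_i-G)a\rangle=\frac{\langle a,G_iv_i\rangle^2}{\rho_i+\zeta_i}\simeq0,$$
so $\|\mathbb EG_i-\bar G\|\to0$. Therefore $d_i=\mathbb E\zeta_i+o(1)=\mathbb E\langle v_i,\bar Gv_i\rangle+o(1)$. ∎

### A.3 Proof of Lemma 4.2

On polynomials of degree $k$, the operator $\mathsf x^\top A\partial$ has norm at most $k\|A\|$. In any fixed degree, $D_a$ and $D_a^*$ are bounded, and in operator norm
$$D_aD_b^*-D_b^*D_a=\frac{\operatorname{Tr}A_aA_b}p+\frac2p\,\mathsf x^\top A_bA_a\partial=\mathbf 1_{a=b}+o(1).\tag{A.3}$$

(i) Let $\mathcal N=\sum_aD_a^*D_a$, and suppose that $\mathcal NP=\kappa P$ with $\kappa\le1/2$. The $D_a$ commute with each other. Applying $D_b$ and using (A.3) gives
$$\|(\mathcal N+1-\kappa)D_bP\|\le o(1)\max_a\|D_aP\|.$$
The left side is at least $\|D_bP\|/2$. For large $p$ this forces $D_bP=0$ for all $b$. So every nonzero eigenvalue of $\mathcal N$ exceeds $1/2$. Since $\Pi$ projects onto $\ker\mathcal N$, we get $\|P-\Pi P\|^2\le2\sum_a\|D_aP\|^2$.

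(ii) By (A.3) and $D_aP\to0$, we have $D_aD^{*\alpha}P=\alpha_aD^{*(\alpha-1_a)}P+o(1)$, where $1_a$ is the $a$-th unit multi-index. Iterating gives the formula for the inner products. Since $w_l$ acts as $\mathsf x_l+\partial_l$, multiplication by $\eta_a$ is the operator
$$D_a^*+D_a+\sqrt{2/p}\ \mathsf x^\top A_a\partial.$$
Therefore
$$\eta_aD^{*\alpha}P=D^{*(\alpha+1_a)}P+\alpha_aD^{*(\alpha-1_a)}P+o(1).$$
This is the recurrence of the polynomials $He_\alpha$, and the first formula follows by induction on $|\alpha|$. ∎
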